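# The Minimax Rate of Deterministic Federated Averaging Algorithms without Drift Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) algorithms handle heterogeneous users in two ways. Some correct each user's drift with a dual variable or control variate. Others leave the drift alone and improve the server, through momentum, adaptivity or Anderson acceleration. We determine how far the second approach can go. We consider all deterministic algorithms, with full participation and exact gradients, in which the server sees only averages and each user moves from broadcast vectors by a prescribed nonnegative combination of its own negative gradients. Local steps, step sizes and server computation are unlimited. For high-dimensional $L$-smooth convex problems with solution norm at most $R$ and gradient dissimilarity at most $\zeta$, the minimax error after $T$ rounds is $\Theta(\min\{LR^2/T^2,\ \zeta R/T\})$, however similar the users' Hessians are. The lower bound uses two users whose losses differ by a linear function. Two rounds of Douglas–Rachford splitting, with different step sizes, solve such problems to any accuracy. We also prove lower bounds for partial correction and, under additional restrictions on the algorithm, for strongly convex losses, nonconvex losses and randomized servers.

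## 1 Introduction

Federated learning saves communication by letting users compute on their own data between rounds [2]. When the data differ, the local models drift apart. One remedy is to cancel the drift with a user-specific vector, as in DANE [5], SCAFFOLD [6] and FedSplit [4]. A cheaper one is to keep the plain local updates of FedAvg [2] or FedProx [3] and make better use of their average. Examples are adaptive server optimizers [7], broadcast momentum [8] and extrapolation [9].

Malekmohammadi, Shaloudegi, Hu and Yu [1] placed both remedies in one operator splitting scheme. They showed that FedProx is Douglas–Rachford splitting (FedPi) with its dual variable frozen at zero, and that diminishing step sizes still make it converge to a correct solution. They also observed large gains from Anderson acceleration at the server. This raises a basic question: *can step sizes and server-side acceleration replace the dual variable?*

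We answer it for a class of algorithms defined by a sign condition. An algorithm is *uncorrected* if each user subtracts its own gradients only with nonnegative weights, which are common to all users. The server sees averages and may process them in any deterministic way. For smooth convex problems in high dimension, with full participation and exact gradients, we prove that the minimax error of this class is
$$
\Theta\Big(\min\Big\{\frac{LR^2}{T^2},\ \frac{\zeta R}{T}\Big\}\Big).
$$
The Hessian dissimilarity $\delta$ does not appear. Corrected algorithms, in contrast, achieve $O(\delta R^2/T^2)$ for every $L$ and $\zeta$ [10, 11]. The gap between the two families is therefore unbounded. When $\delta=0$, leaving a fraction $\rho$ of the drift uncorrected replaces $\zeta$ by $\rho\zeta$, and this is again tight.

Earlier lower bounds do not give this separation. Those for general distributed or proximal algorithms [12, 13] also apply to corrected methods, so they cannot distinguish the two families. Those that exhibit drift concern a fixed update rule, such as local SGD [6, 14, 15, 16], or a fixed local filter on quadratic losses [17, 18]. Quadratic examples cannot prove our result: if the users share a Hessian, their drifts cancel in the average. Our construction instead lets the drift carry every user into a region where its gradient reveals nothing about the unsolved part of the problem.

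We recall the setting in §2 and state the matching bounds in §3. In §4 we apply them to the scheme of [1] and treat strongly convex losses, nonconvex losses and randomized servers. §5 lists what remains open. The proofs are in Appendix A.

## 2 Background

There are $m$ users with losses $f_i:\mathbb R^d\to\mathbb R$ and weights $\lambda_i\ge0$ summing to one. The goal is to minimize $f:=\sum_i\lambda_if_i$, whose minimum value we denote by $f^*$. The Moreau envelope and proximal map of a convex function $h$ are
$$
\mathsf M^\eta_h(w)=\min_z\ h(z)+\tfrac1{2\eta}\|z-w\|^2,\qquad
\mathsf P^\eta_h(w)=\operatorname*{argmin}_z\ h(z)+\tfrac1{2\eta}\|z-w\|^2 .
$$
The envelope is convex and $1/\eta$-smooth, and it has the same minimizers and minimum value as $h$. For differentiable $h$, the point $z=\mathsf P_h^\eta(w)$ is the unique solution of $z=w-\eta\nabla h(z)$.

We use the two standard measures of heterogeneity:
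$$
\sum_i\lambda_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\zeta^2\ \text{ for all }w,
\qquad
\nabla f_i-\nabla f\ \text{ is $\delta$-Lipschitz for all }i. \tag{1}
$$
For $L,R,\zeta>0$ and $\delta\ge0$, let $\mathcal P(L,R,\zeta,\delta)$ be the class of problems, with any $m$ and $d$, in which every $f_i$ is convex and $L$-smooth, (1) holds, and $f$ has a minimizer $w^*$ with $\|w^*\|\le R$.

The case $\delta=0$ means that the losses differ by affine functions. It arises, for instance, in logistic regression when users have the same features but different labels. The smallest valid $\zeta^2$ is then $\sum_i\lambda_i\|\nabla f_i(w^*)\|^2$, the heterogeneity measure used in [1].

Finally, we recall the unifying scheme of [1]. It acts on tuples $\mathsf u=(u_1,\dots,u_m)$:
$$
\begin{aligned}
\mathsf z_{t+1}&=(1-\alpha_t)\mathsf u_t+\alpha_t\mathsf P^{\eta_t}_{\mathsf f}(\mathsf u_t),\\
\mathsf w_{t+1}&=(1-\beta_t)\mathsf z_{t+1}+\beta_t\mathsf P_H(\mathsf z_{t+1}),\\
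\mathsf u_{t+1}&=(1-\gamma_t)\mathsf u_t+\gamma_t\mathsf w_{t+1}.
\end{aligned}\tag{2}
$$
Here $\mathsf P^\eta_{\mathsf f}$ applies each user's proximal map, and $\mathsf P_H$ replaces every component by the weighted average.

## 3 FL without dual variables

### 3.1 FedAvg, FedProx and FedRP as uncorrected algorithms

We number the gradient evaluations $k=1,2,\dots$ consecutively across rounds.

**Definition 1.** An *averaging algorithm* runs as follows. At the start of a round, the server uses everything it has received to prescribe finitely many evaluations. Evaluation $k$ is specified by a *common vector* $v_k\in\mathbb R^d$ and real weights $a_{k1},\dots,a_{kk}$ with $a_{kk}\ge0$. Every user computes
$$
z_{i,k}=v_k-\sum_{l\le k}a_{kl}\,g_{i,l},\qquad g_{i,k}=\nabla f_i(z_{i,k}). \tag{3}
$$
At the end of the round, the server receives $\bar g_k=\sum_i\lambda_ig_{i,k}$ for each of these evaluations. After $T$ rounds it outputs any point $\hat w$. The common vectors of one round span a space of dimension at most $B$, where the *bandwidth* $B$ is any constant independent of $d$.

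For $\rho\in(0,1]$, the algorithm is *$\rho$-uncorrected* if
$$
\Big|\sum_{l\le k}a_{kl}\Big|\ \ge\ \rho\sum_{l\le k}|a_{kl}|\qquad\text{for all }k. \tag{4}
$$

Step (3) is explicit when $a_{kk}=0$ and proximal when $a_{kk}>0$. The sum includes earlier rounds, so users may keep state. The server can recover every averaged local model from the $\bar g_k$.

Nonnegative weights give $\rho=1$. This covers:

- FedAvg, FedProx and FedRP, with any step sizes and numbers of local steps;
- local momentum, whether the buffer is reset, kept or broadcast [8];
- any deterministic server rule on top of these, including FedAdam [7] and the Anderson acceleration of [1].

The server need not stay in the span of what it has received. A control variate violates (4), because it adds back an old gradient of the same user so that the weights sum to zero.

### 3.2 Drift as a loss of information

Define
$$
\varepsilon_T(\rho):=\min\Big\{\frac{LR^2}{(T+1)^2},\ \frac{\rho\,\zeta R}{T+1}\Big\}.
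$$

**Theorem 1.** *For every deterministic $\rho$-uncorrected averaging algorithm with $T$ rounds and bandwidth $B$, there is a problem in $\mathcal P(L,R,\zeta,0)$, with two equally weighted users and $d=(B+1)T+3$, on which*
$$
f(\hat w)-f^*\ \ge\ \tfrac4{81}\,\varepsilon_T(\rho).
$$

Up to scaling and rotation, the hard problem is explicit. Let $N=T+1$, $c=3\sqrt N$ and $b=3c/\rho$. For $(x,s)\in\mathbb R^N\times\mathbb R$, set
$$
\Phi(x,s)=\max\Big\{\max_{1\le j\le N}(x_j-4j),\ \ c|s|-c^2\Big\},\qquad
F=\mathsf M^1_\Phi,\qquad f_\pm=F\mp bs. \tag{5}
$$
The first $N$ pieces form the chain of Nemirovski and Yudin [19], and smoothing it by infimal convolution follows Guzmán and Nemirovski [20]. The chain alone is easy here, since one long proximal step minimizes it.

The new ingredient is the last piece together with the opposite tilts. A short local computation cannot get past the next link of the chain. A long one drifts along $s$ until the last piece dominates all undiscovered links. The server could undo the drift of one user if it knew the direction of $s$. But the two users are mirror images, so that direction never appears in an average.

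The proof also allows the server to receive the users' loss values and all inner products among their iterates and gradients. It therefore covers rules such as FedExP [9].

### 3.3 Accelerated FedProx as an optimal algorithm

Let $w_0=q_0=0$ and $\theta_1=1$. For $t\ge2$, define $\theta_t\in(0,1)$ by $(1-\theta_t)/\theta_t^2=1/\theta_{t-1}^2$. Consider FedProx with server momentum:
$$
y_t=(1-\theta_t)w_{t-1}+\theta_tq_{t-1},\qquad
w_t=\sum_i\lambda_i\mathsf P^\eta_{f_i}(y_t),\qquad
q_t=q_{t-1}+\frac{w_t-y_t}{\theta_t}. \tag{6}
$$
This method and its analysis are essentially known. It is an accelerated proximal point method [22] applied to the proximal average [23]; see also [24]. What is new is that no deterministic uncorrected algorithm can improve on the better of (6) and accelerated gradient descent by more than a constant.

**Theorem 2.** *On $\mathcal P(L,R,\zeta,\delta)$, the iterates (6) satisfy*
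$$
f(w_T)-f^*\le\frac{2R^2}{\eta(T+1)^2}+\frac{\eta\zeta^2}2. \tag{7}
$$
*Let $\mathcal E_T(\rho,\delta)$ be the minimax error on $\mathcal P(L,R,\zeta,\delta)$ of deterministic $\rho$-uncorrected averaging algorithms with $T$ rounds. Then*
$$
\begin{aligned}
\tfrac4{81}\varepsilon_T(1)&\le\mathcal E_T(1,\delta)\le2\varepsilon_T(1)&&\text{for all }\delta\ge0,\ T\ge1,\\
\tfrac4{81}\varepsilon_T(\rho)&\le\mathcal E_T(\rho,0)\le6\varepsilon_T(\rho)&&\text{for all }\rho\in(0,1],\ T\ge2.
\end{aligned}
$$
*The first upper bound is attained with nonnegative weights.*

Thus uncorrected local computation improves the worst-case rate only during the first $O(LR/\zeta)$ rounds. After that, one gradient per round is optimal up to a constant.

### 3.4 FedPi as a two-round algorithm

FedPi is (2) with $\alpha=\beta=1/\gamma=2$. When its step size changes from $\eta$ to $\eta'$, the dual variable should be rescaled by $\eta'/\eta$. In (2) this amounts to taking $\alpha=\beta=1/\gamma=1+\eta'/\eta$.

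**Proposition 3.** *Start (2) at zero and run one round with step size $\eta$ and these parameters. In the second round, use step size $\eta'$ and output the average of the proximal points. On $\mathcal P(L,R,\zeta,0)$, with $G=LR+\zeta$,*
$$
f(\hat w)-f^*\le\frac{(R+\eta G)^2}{2\eta'}+\frac{\eta'(\eta LG)^2}{2}.
$$

Choosing $\eta'$ large and then $\eta$ small makes this arbitrarily small. In the limit $\eta\to0$ the two rounds form one step of DANE, whose relation to ADMM was noted in [5].

So condition (4) cannot be dropped from Theorem 1. Neither can the restriction to averages. A server that sees individual messages can broadcast $\eta(\nabla f_1(0)-\nabla f(0))$, and when $\delta=0$ the first user's proximal step then returns $\mathsf P_f^\eta(0)$.

## 4 Unification, curvature and randomization

**Unification.** Condition (4) can be read off from the parameters of (2).

**Proposition 4.** *Start (2) with all users at the same point, and allow the server to add any common vector to $\mathsf u_t$ between rounds.*

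1. *If $\alpha_t\ge0$ and $\beta_t,\gamma_t\in[0,1]$, the algorithm is $1$-uncorrected for all step sizes.*
2. *If the parameters and step size are constant, with $\alpha>0$, $\beta>1$, $0<\gamma\le1/\beta$ and $1/\alpha+1/\beta>1$, it is $\rho$-uncorrected with*
$$
\rho=\frac{\alpha+\beta-\alpha\beta}{\alpha\beta+\beta-\alpha}.
$$

On the square $\alpha,\beta\in[1,2]$, this expression vanishes only at $\alpha=\beta=2$. This agrees with the experiments of [1], where the final error became much smaller only when both parameters were close to 2.

*Table 1: Weights on a user's own gradients, most recent first.*

| Algorithm | $\alpha$ | $\beta$ | $\gamma$ | Weights | Ratio in (4) |
|---|---|---|---|---|---|
| FedAvg (gradient steps) | 1 | 1 | 1 | $0,\eta,\dots,\eta$ | 1 |
| FedProx | 1 | 1 | 1 | $\eta$ | 1 |
| FedRP | 2 | 1 | 1 | $\eta$ | 1 |
| FedPi | 2 | 2 | 1/2 | $\eta,-\eta$ | 0 |
| FedSplit | 2 | 2 | 1 | $\eta,-2\eta,2\eta,\dots$ | tends to 0 |

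**Strong convexity.** Call an averaging algorithm *$\mu$-standard* if users build their points from common vectors by four operations: gradient steps of size in $[0,1/\mu]$, proximal steps of any size, convex combinations of their own earlier points, and addition of common vectors. The server remains arbitrary.

**Theorem 5.** *Let $L>\mu>0$. Suppose a deterministic $\mu$-standard algorithm reaches error at most $\varepsilon$ in $T$ rounds on every problem in $\mathcal P(L,\sqrt{2\varepsilon/\mu},\zeta,0)$ with $\mu$-strongly convex losses. Then*
$$
T+1\ \ge\ \frac1{29}\min\Big\{\sqrt{\frac L\mu-1},\ \frac{\zeta}{\sqrt{\mu\varepsilon}}\Big\}.
$$

In particular, no such algorithm has a linear convergence guarantee independent of $L$, even when all users have the same curvature everywhere.

**Nonconvexity.** For nonconvex losses we require $a_{kk}<1/L$, so that (3) has a unique solution.

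**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $\Delta>0$. For every deterministic $\rho$-uncorrected averaging algorithm with $T$ rounds, bandwidth $B$ and $a_{kk}<1/L$, there are two equally weighted $L$-smooth losses in dimension $(B+1)T+3$ that satisfy (1) with $\delta=0$ and $f(0)-\inf f\le\Delta$, and for which*
$$
\|\nabla f(\hat w)\|^2\ \ge\ c_0\min\Big\{\frac{L\Delta}{T+1},\ \rho^2\zeta^2\Big\}.
$$

Gradient descent achieves $2L\Delta/T$. Hence, once the target gradient norm is below a constant multiple of $\rho\zeta$, local steps and server acceleration together save at most a constant factor in rounds. With a control variate and $\delta=0$, every user can instead run gradient descent on $f$ itself during the second round.

**Randomization.** Theorem 1 uses an exact symmetry, which a randomized server could try to break. Call an algorithm *bounded* if one constant $K$, independent of $d$, bounds its total number of evaluations and all of $|a_{kl}|$, $\|v_k\|$ and $\|\hat w\|$.

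**Theorem 7.** *Fix a bounded, randomized, $\rho$-uncorrected averaging algorithm with $T$ rounds. In each case below, for all large $d$, there is a two-user problem in $\mathcal P(L,R,\zeta,0)$ on which the stated bound holds with probability at least $1/2$.*

1. *If each $\bar g_k$ is received with independent noise $\mathcal N(0,\sigma^2I/d)$, for any fixed $\sigma>0$, then $f(\hat w)-f^*\ge\frac4{81}\varepsilon_T(\rho)$.*
2. *If the averages are exact, then $f(\hat w)-f^*\ge\frac4{81}\min\{LR^2,\rho\zeta R\}/(T+1)^2$.*

The noise in the first case has norm about $\sigma$, which may be arbitrarily small. The second bound is weaker when $\rho\zeta<LR$, but it still gives an unbounded separation from Proposition 3.

## 5 Conclusions

For deterministic averaging algorithms on smooth convex problems, benefiting from Hessian similarity in the worst case requires users to cancel their own gradients. Without cancellation, the better of accelerated FedProx and accelerated gradient descent is optimal up to a constant.

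We have not determined the exact rate for randomized servers with noiseless averages, for partial correction with $\delta>0$, or for $\delta>0$ when dissimilarity is bounded only at the solution. Our model also excludes user sampling, user-specific weights and coordinatewise preconditioning by the users.

## Appendix A: Proofs

For an evaluation $k$, write $n_k=\sum_la_{kl}$ and $\tau_k=\sum_l|a_{kl}|$. Condition (4) says $|n_k|\ge\rho\tau_k$.

Running an algorithm on the losses $Af_i(\cdot/S)$ is equivalent to running it on $f_i$ with common vectors $v_k/S$ and weights $Aa_{kl}/S^2$. This preserves (4). We therefore work with normalized losses and rescale at the end.

### Proof of Theorem 1

Consider (5). The losses $f_\pm$ are convex and $1$-smooth, their average is $F$, and (1) holds with $\zeta=b$ and $\delta=0$.

We have $\Phi\ge-c^2=-9N$, with equality at $(-9N,\dots,-9N,0)$. So $\min F=-9N$ is attained at a point of norm $9N^{3/2}$. Taking envelopes in $\Phi\ge x_N-4N$ gives $F\ge x_N-4N-\frac12$. Hence
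$$
x_N\ge-\tfrac12\quad\Longrightarrow\quad F(x,s)-\min F\ge4N. \tag{8}
$$
We also use the identity
$$
p=\nabla F(z)\iff p\in\partial\Phi(z-p). \tag{9}
$$
It shows that $\nabla F(z)$ is a convex combination of the slopes of the pieces active at $z-\nabla F(z)$. In particular, its $x_j$-components lie in $[0,1]$ and its $s$-component lies in $[-c,c]$.

**Lemma 8.** *Suppose that in each round $t\le T$ so far, every common vector has $s=0$ and $|x_j|\le\frac14$ for all $j\ge t$. Then the averaged gradients of round $t$ are supported on $x_1,\dots,x_t$.*

*Proof.* Fix a user, and write $z_k$ for its iterates and $p_k=\nabla F(z_k)$. We show by induction on $k$ that if $k$ belongs to round $t$, then $p_k$ has no $x_j$-component for $j>t$.

Let $e_s$ be the unit vector along $s$. By (3),
$$
(x',s'):=z_k-p_k=v_k-\sum_{l\le k}a_{kl}p_l-p_k\pm b\,n_ke_s. \tag{10}
$$
Fix $j>t$. The earlier $p_l$ have no $x_j$-component, that of $p_k$ is nonnegative, and $a_{kk}\ge0$. Hence $x_j'\le\frac14$, so
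$$
x'_j-4j\le-4t-\tfrac{15}4. \tag{11}
$$

If $\tau_k\le2$, then $x_t'\ge-\frac14-\tau_k-1\ge-\frac{13}4$. So piece $t$ is strictly larger than piece $j$ at $(x',s')$.

If $\tau_k>2$, then
$$
|s'|\ge b\rho\tau_k-c(\tau_k+1)=c(2\tau_k-1)>c.
$$
So the piece $c|s'|-c^2$ is positive, and again strictly larger than piece $j$.

In both cases piece $j$ is inactive, and (9) completes the induction.

Finally, the reflection $s\mapsto-s$ exchanges $f_+$ and $f_-$ and fixes every common vector. Since (3) has a unique solution, the two users' gradients are reflections of each other. Their average has no $s$-component. ∎

We now embed the problem in $\mathbb R^d$ as $f_\pm(U^\top w)$, where $U=(u_1,\dots,u_N,e)$ has orthonormal columns. The projected iterates $U^\top z_{i,k}$ obey (3) for the problem (5), with common vectors $U^\top v_k$. We choose $U$ by a resisting oracle [19].

After the server announces round $t$, choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to all common vectors announced so far. All later columns will also be orthogonal to these vectors. For each evaluation $k$ of round $t$, the vector
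$$
U^\top v_k=(\langle u_1,v_k\rangle,\dots,\langle u_{t-1},v_k\rangle,0,\dots,0)
$$
is therefore already determined. By Lemma 8, the answers of round $t$ are determined linear combinations of $u_1,\dots,u_t$, and we return them. Loss values and inner products among iterates and gradients are determined as well.

After round $T$, choose $u_N$ and $e$ orthogonal to the previous columns, to all common vectors and to $\hat w$. These vectors span at most $(B+1)T+1$ dimensions, so this is possible. All answers agree with the final problem. The point $U^\top\hat w$ has $x_N=0$, so by (8) its error is at least $4N$.

To finish, use the losses $Af_\pm(U^\top w/S)$ with
$$
S=\frac R{9N^{3/2}},\qquad A=\min\Big\{LS^2,\ \frac{\rho\zeta S}{9\sqrt N}\Big\}.
$$
Their smoothness constant is $A/S^2\le L$, their dissimilarity is $Ab/S\le\zeta$, and their average has a minimizer of norm $R$. The error is at least $4NA=\frac4{81}\varepsilon_T(\rho)$. ∎

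### Proof of Theorem 2

For a tuple $\mathsf z$ with weighted mean $\bar z$, define the convex functions
$$
V(\mathsf z)=\sum_i\lambda_i\|z_i-\bar z\|^2,\qquad
E(\mathsf z)=\sum_i\lambda_if_i(z_i)+\frac{V(\mathsf z)}{2\eta}.
$$
Let $\mathsf z_t=(\mathsf P^\eta_{f_i}(y_t))_i$, whose mean is $w_t$. Each proximal subproblem is $1/\eta$-strongly convex. So for any tuple $\mathsf u$,
$$
f_i(z_{t,i})+\frac{\|z_{t,i}-y_t\|^2+\|u_i-z_{t,i}\|^2}{2\eta}\le f_i(u_i)+\frac{\|u_i-y_t\|^2}{2\eta}.
$$
Average over $i$, split each mean square into a variance and a squared mean, and drop nonnegative terms on the left. This gives
$$
E(\mathsf z_t)\le E(\mathsf u)+\frac{\|\bar u-y_t\|^2-\|\bar u-w_t\|^2}{2\eta}.
$$
Take $u_i=(1-\theta_t)z_{t-1,i}+\theta_tw^*$, with $\mathsf z_0=0$. Then $\bar u-y_t=\theta_t(w^*-q_{t-1})$ and $\bar u-w_t=\theta_t(w^*-q_t)$. By convexity of $E$,
$$
\frac{E(\mathsf z_t)-f^*}{\theta_t^2}\le\frac{1-\theta_t}{\theta_t^2}\big(E(\mathsf z_{t-1})-f^*\big)+\frac{\|w^*-q_{t-1}\|^2-\|w^*-q_t\|^2}{2\eta}.
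$$
This telescopes. Since $1/\theta_t\ge1/\theta_{t-1}+\frac12$, we have $\theta_T\le2/(T+1)$, and so
$$
E(\mathsf z_T)-f^*\le\frac{2R^2}{\eta(T+1)^2}.
$$
Next, use convexity of each $f_i$, the identity $\sum_i\lambda_i(z_{T,i}-w_T)=0$, and (1):
$$
\begin{aligned}
f(w_T)&\le\sum_i\lambda_if_i(z_{T,i})-\sum_i\lambda_i\langle\nabla f_i(w_T)-\nabla f(w_T),\,z_{T,i}-w_T\rangle\\
&\le\sum_i\lambda_if_i(z_{T,i})+\zeta\sqrt{V(\mathsf z_T)}\ \le\ E(\mathsf z_T)+\frac{\eta\zeta^2}2.
\end{aligned}
$$
This proves (7).

With $\eta=2R/(\zeta(T+1))$, the bound (7) equals $2\zeta R/(T+1)$. Accelerated gradient descent on $f$ has error at most $2LR^2/(T+1)^2$ [21, Theorem 4.4], and it uses (3) with all weights zero. The better of the two gives the first upper bound.

For the second, let $\delta=0$ and $\nu=(1-\rho)/(1+\rho)$. Spend one round evaluating the gradients at $0$. Then run (6) for $T-1$ rounds on
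$$
\tilde f_i=f_i-\nu\langle\nabla f_i(0)-\nabla f(0),\,\cdot\,\rangle.
$$
These losses have average $f$ and dissimilarity at most $(1-\nu)\zeta\le2\rho\zeta$. A proximal step on $\tilde f_i$ reads
$$
z=\big(y-\eta\nu\nabla f(0)\big)+\eta\nu\nabla f_i(0)-\eta\nabla f_i(z).
$$
Its weights are $-\eta\nu$ and $\eta$, so (4) holds with equality. With the best $\eta$, the error is at most $4\rho\zeta R/T\le6\rho\zeta R/(T+1)$. We again take the better of this method and accelerated gradient descent.

Both lower bounds follow from Theorem 1, since $\mathcal P(L,R,\zeta,0)\subseteq\mathcal P(L,R,\zeta,\delta)$. ∎

### Proof of Proposition 3

Let $z_i=\mathsf P^\eta_{f_i}(0)=-\eta g_i$, where $g_i=\nabla f_i(z_i)$. Monotonicity of $\nabla f_i$ gives $\|g_i\|\le\|\nabla f_i(0)\|$. Since $\|\nabla f(0)\|\le LR$, we get $\sum_i\lambda_i\|z_i\|^2\le\eta^2G^2$.

After the first round, user $i$ holds
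$$
(1-\beta)z_i+\beta\bar z=\bar z+\eta'(g_i-\bar g).
$$
The second round is therefore one FedProx step from $\bar z$ on the losses $\tilde f_i=f_i-\langle g_i-\bar g,\cdot\rangle$, whose average is $f$. Because $\nabla f_i-\nabla f$ is constant,
$$
\nabla\tilde f_i-\nabla f=-\Big(\nabla f(z_i)-\sum_j\lambda_j\nabla f(z_j)\Big).
$$
The weighted mean square of these vectors is at most $\sum_i\lambda_i\|\nabla f(z_i)-\nabla f(0)\|^2\le(\eta LG)^2$. Also $\|\bar z-w^*\|\le R+\eta G$. Apply (7) with $T=1$ and the origin moved to $\bar z$. ∎

### Proof of Proposition 4

Write user $i$'s proximal point as $u_{t,i}-\eta_tg_{i,t}$. Then (2) gives
$$
u_{t+1,i}=(1-\gamma_t\beta_t)u_{t,i}-\eta_t\alpha_t\gamma_t(1-\beta_t)\,g_{i,t}+(\text{a common vector known to the server}).
$$
In the first case, induction shows that all weights are nonnegative.

In the second case, the current gradient has weight $\eta$. The gradient from $r+1$ rounds earlier has weight $-\eta\alpha\gamma(\beta-1)(1-\gamma\beta)^r\le0$. The absolute values of these earlier weights sum to at most $\eta\nu$, where $\nu=\alpha(\beta-1)/\beta<1$. So (4) holds with $\rho=(1-\nu)/(1+\nu)$, which is the stated value. ∎

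### Proof of Theorem 5

Let $R^2=2\varepsilon/\mu$. Given a problem $(h_i)$ in $\mathcal P(L-\mu,R,\zeta,0)$ with average $h$, run the algorithm on $f_i=h_i+\frac\mu2\|\cdot\|^2$. This problem is admissible, since the minimizer of $f$ has norm at most that of any minimizer of $h$.

A gradient step and a proximal step on $f_i$ read
$$
z^+=(1-\eta\mu)z-\eta\nabla h_i(z),\qquad
z^+=\frac{z-\eta\nabla h_i(z^+)}{1+\eta\mu}.
$$
By induction, every point is a common vector minus a nonnegative combination of gradients of $h_i$. The server can compute the averaged gradients of the $f_i$ from those of the $h_i$. We have thus obtained a $1$-uncorrected algorithm for $(h_i)$, with bandwidth at most $BT$.

Its output satisfies
$$
h(\hat w)\le f(\hat w)\le f^*+\varepsilon\le h^*+\tfrac\mu2R^2+\varepsilon=h^*+2\varepsilon.
$$
Theorem 1 now gives
$$
\frac4{81}\min\Big\{\frac{2\varepsilon(L-\mu)}{\mu(T+1)^2},\ \frac{\zeta\sqrt{2\varepsilon/\mu}}{T+1}\Big\}\le2\varepsilon.
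$$
Hence $T+1\ge\min\{\frac29\sqrt{L/\mu-1},\ \frac{2\sqrt2}{81}\zeta/\sqrt{\mu\varepsilon}\}$. Both constants exceed $1/29$. ∎

### Proof of Theorem 6

Let $N=T+1$. We start from the function of Carmon et al. [25]:
$$
F_0(x)=-\psi(1)\varphi(x_1)+\sum_{j=2}^N\big[\psi(-x_{j-1})\varphi(-x_j)-\psi(x_{j-1})\varphi(x_j)\big].
$$
Here $\psi(r)=0$ for $r\le\frac12$, $\psi(r)=\exp(1-(2r-1)^{-2})$ otherwise, and $\varphi(r)=\sqrt e\int_{-\infty}^re^{-u^2/2}\,du$. They show that $\psi$ and $\varphi$ are smooth and bounded with bounded derivatives, and that:

- $F_0$ is $O(1)$-smooth and $F_0(0)-\inf F_0\le12N$;
- $\|\nabla F_0(x)\|>1$ whenever $|x_N|<1$.

The formula also gives $\|\nabla F_0\|_\infty=O(1)$.

Let $\kappa(r)=\sqrt e\,\psi(|r|)$. Fix a smooth $\omega$ with $\omega(0)=1$ and $\omega=0$ on $[\frac19,\infty)$. Fix a smooth even $\chi$ with $\chi(0)=0$ and $\chi(s)=1$ for $|s|\ge1$. Define
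$$
D(x)=\sum_{j=2}^N\kappa(x_{j-1})\,x_j\,\omega(x_j^2+\dots+x_N^2),\qquad
F(x,s)=F_0(x)+\chi(s)D(x).
$$
The $j$-th term of $D$ is supported where $|x_{j-1}|\ge\frac12$ and $\|(x_j,\dots,x_N)\|\le\frac13$. These closed sets are pairwise disjoint. So $D$ and its first two derivatives are bounded independently of $N$. Hence, for an absolute constant $C$, the function $F$ is $C$-smooth, $\|\nabla F\|_\infty\le C$, and $F(0)-\inf F\le CN$.

For $1\le t<N$, let $W_t=\{(x,s):x_j=0\text{ for }j>t\}$. Direct differentiation shows that on $W_t$,
$$
\partial_{x_{t+1}}F=-(1-\chi(s))\,\kappa(x_t),\qquad\partial_{x_j}F=0\quad(j>t+1). \tag{12}
$$

Set $f_\pm=F\mp bs$ with $b=3C/\rho$. In these units $a_{kk}<1/C$. Suppose the common vectors of each round $t$ have $s=0$ and $x_j=0$ for $j\ge t$. We show by induction on $k$ that the gradients of round $t$ lie in $W_t$.

Project equation (3) onto $W_t$. By contraction, the projected equation has a solution $z=(x,s)\in W_t$. If $\tau_k\le1/(2C)$, then $|x_t|\le C\tau_k\le\frac12$. Otherwise $|s|\ge(b\rho-C)\tau_k>1$. In either case (12) gives $\nabla f_\pm(z)\in W_t$. So $z$ solves the full equation (3), whose solution is unique. This completes the induction.

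As in Lemma 8, the $s$-components cancel in the average. The resisting oracle from the proof of Theorem 1 then forces $x_N=s=0$ at the output, where $\|\nabla F\|>1$.

Finally, rescale with $S=CG/L$ and $A=GS$, where
$$
G^2=\min\Big\{\frac{L\Delta}{C^2N},\ \frac{\rho^2\zeta^2}{9C^2}\Big\}.
$$
The losses are $L$-smooth, the initial gap is at most $ACN\le\Delta$, and the dissimilarity is $bG\le\zeta$. The gradient norm at the output exceeds $G$. ∎

### Proof of Theorem 7

We embed the normalized problem by a uniformly random orthonormal frame $U$, as in [13]. Rescaling changes $K$ and $\sigma$ only by factors independent of $d$. In both cases we show that $|\langle u_N,\hat w\rangle|\le\frac14$ with probability tending to one as $d\to\infty$. Averaging over $U$ and applying (8) then gives a fixed hard problem.

**Case 1.** We use (5) and a change of measure in the spirit of [26]. Let $\Pi_t$ be the projector onto the span of $u_t,\dots,u_N,e$. Let $P$ be the law of the true interaction. Let $Q$ be the law when each common vector $v_k$ of each round $t$ is replaced by $(I-\Pi_t)v_k$ before the users see it. Put
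$$
Z_t=d\sum_{k\text{ in round }t}\|\Pi_tv_k\|^2\quad(t\le T),\qquad Z_N=d\,\|\Pi_N\hat w\|^2.
$$
By Lemma 8, under $Q$ the answers before round $t$ depend on $U$ only through $u_1,\dots,u_{t-1}$. Given these columns and the server's history, the remaining columns are uniform in the orthogonal complement. Therefore
$$
\mathbb E_QZ_t\le K^3(N+1)\frac d{d-N}=O(1)\qquad\text{as }d\to\infty.
$$

Let $\Lambda_t$ be the likelihood ratio $dP/dQ$ of the data consisting of $U$, the server's seed and the answers before round $t$. Call a family of random variables indexed by $d$ *tight* if it is bounded in $P$-probability. We show by induction that $\Lambda_t$ and $Z_t$ are tight.

We have $\Lambda_1=1$. If $\Lambda_t$ is tight, then so is $Z_t$, because $Z_t$ is a function of the same data and, for all $M,r>0$,
$$
P(Z_t>r)\le P(\Lambda_t>M)+M\,\mathbb E_QZ_t/r.
$$

Now fix $U$ and the history, which determines the server's instructions through round $t$. Let $\xi_k$ be the distance between a user's $k$-th iterates under the two rules. Proximal maps are nonexpansive and the losses are $1$-smooth. So for an evaluation $k$ in round $t'$,
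$$
\xi_k\le\|\Pi_{t'}v_k\|+K\sum_{l<k}\xi_l.
$$
Under both laws, the answers of round $t$ are conditionally Gaussian with covariance $\sigma^2I/d$. By the last inequality, their means differ by a vector of squared norm at most $C_K(Z_1+\dots+Z_t)/d$, where $C_K$ depends only on $K$.

Consequently, under $P$, the variable $\log(\Lambda_{t+1}/\Lambda_t)$ is conditionally $\mathcal N(\Gamma/2,\Gamma)$ with
$$
\Gamma\le C_K(Z_1+\dots+Z_t)/\sigma^2.
$$
So $\Lambda_{t+1}$ is tight, which completes the induction. In particular $Z_N$ is tight, and $\langle u_N,\hat w\rangle\to0$ in probability. Rescale as in Theorem 1.

**Case 2.** We replace the single coordinate $s$ by a second chain. On $\mathbb R^N\times\mathbb R^N$, define
$$
\Phi_t(x,s)=\max_{j\le t}\ \max\{x_j-4j,\ \ |s_j|-4(j-1)-9N\}.
$$
Let $F=\mathsf M^1_{\Phi_N}$ and $f_\pm=F\mp\langle b,s\rangle$, where $b_j=(7N-j)/\rho$. The minimum value, the norm of a minimizer, (8) and (9) are as before, with $\Phi_N$ in place of $\Phi$. Every component of $\nabla F$ lies in $[-1,1]$, and $\|b\|\le7N^{3/2}/\rho$.

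Call a common vector of round $t$ *good* if $|x_j|,|s_j|\le\frac14$ for all $j\ge t$. We claim that, while all common vectors are good, only pieces of index at most $t$ are active at $(x',s')=z_k-p_k$ in round $t$.

Argue by induction on $k$, and fix $j>t$. The earlier $p_l$ have no components of index $j$. By (9), the product of $s'_j$ and the $s_j$-component of $p_k$ is nonnegative. The analogue of (10) therefore gives
$$
|s_j'|\le|n_k|b_j+\tfrac14,\qquad |s'_t|\ge|n_k|b_t-\tau_k-\tfrac54.
$$
Since $|n_k|(b_t-b_j)\ge\tau_k$, we get $|s_t'|\ge|s_j'|-\frac32$. The offsets of the two pieces differ by at least $4$, so the $s_j$-piece is inactive.

The $x_j$-piece satisfies (11). If $\tau_k\le2$, the $x_t$-piece exceeds it, as in Lemma 8. If $\tau_k>2$, then
$$
|s_t'|\ge\tau_k(7N-t-1)-\tfrac54\ge12N-\tfrac54>9N,
$$
so the $s_t$-piece exceeds it. This proves the claim.

Consider the reference interaction in which $\mathsf M^1_{\Phi_t}$ replaces $F$ during round $t$. The recursion for the coordinates of index at most $t$ involves no other coordinates, and the tilts $\mp b$ cancel in every average. Thus the answers through round $t$ depend on $U$ only through its columns of index at most $t$.

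The remaining columns are conditionally uniform in the orthogonal complement. By Markov's inequality and a union bound, with probability $1-O(1/d)$ all common vectors in the reference interaction are good and $|\langle u_N,\hat w\rangle|\le\frac14$.

On this event the true and reference interactions coincide, by induction on the rounds. Indeed, the claim gives $p_k\in\partial\Phi_t(z_k-p_k)$. So the true iterates solve the reference recursion, which has a unique solution.

Finally, rescale with $S=R/(9N^{3/2})$ and $A=\min\{LS^2,\ \rho\zeta S/(9N^{3/2})\}$. The problem lies in $\mathcal P(L,R,\zeta,0)$, and the error is at least
$$
4NA=\frac4{81}\cdot\frac{\min\{LR^2,\ \rho\zeta R\}}{(T+1)^2}.\qquad∎
$$
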